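\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{fact}

\newcommand{\prob}{\textsc{Single-Move Labeled Token Routing}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\arr}{\operatorname{arr}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}}

\title{A complexity dichotomy for single-move labeled token routing
with hereditary compatibility constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \prob, a model for rearranging neutral atoms, each token on a graph must
reach a compatible target in one move along a path of unoccupied vertices. The
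problem is easy when all source-target pairs are compatible. It is known to be
\NP-complete when each token has its own target, and when the tokens form two
large color classes.

We prove that forbidding a \emph{single} source-target pair already makes the
problem \NP-complete, even on subgraphs of grids with maximum degree three. We
then determine its complexity for every hereditary class $\HH$ of compatibility
relations and every graph class $\GG$ that is closed under topological minors
and contains all graphs that are one vertex away from a forest. Consider the
relations in $\HH$ that have a perfect matching. The problem is solvable in
polynomial time if only finitely many of them forbid any pair, or if $\GG$ has
bounded treewidth and their forbidden pairs can be covered by a bounded number
$d$ of sources and targets. In all other cases it is \NP-complete.

Our algorithm for treewidth $w$ runs in time $f(d,w)\cdot|I|^{\bigO(d+1)}$ on an
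instance $I$. Under the Exponential Time Hypothesis, this exponent is optimal up
to a logarithmic factor even on subdivided stars, and no such dichotomy holds
when $\GG$ is the class of forests. We also show that on full rectangular grids,
where sources and targets may overlap, one token of a second color suffices for
\NP-completeness.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Arrays of neutral atoms are assembled by loading optical traps at random and
then dragging atoms through empty traps to the positions where they are
needed~\cite{Barredo}. An atom can be lost whenever it is handled, so one would
like to move it only once. Model the traps as the vertices of a connected graph
and the atoms as tokens. If the tokens are interchangeable, one move per token
is always enough~\cite{CDP}.

\runin{Atoms that are almost interchangeable.}
In arrays with several species, not every atom may fill every
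target~\cite{Sheng}. Bousquet, El Sabeh, Mouawad, and Nishimura~\cite{BEMN}
captured this by the problem \prob, in which an arbitrary relation specifies the
targets that each token may take. They asked how this relation and the structure
of the graph together govern the complexity of the problem. In particular, they
proposed to look for tractable cases beyond trees by combining a measure of the
graph with a measure of the relation.

With interchangeable tokens there is a solution inside every spanning tree, so
one might expect that a few forbidden source-target pairs are easy to avoid. We
show that this is false on planar graphs, already for one forbidden pair. It is
true on graphs of bounded treewidth, and there we identify the measure of the
relation that decides tractability: the number of sources and targets needed to
cover all forbidden pairs. The outcome is a classification of all hereditary
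classes of relations. It applies to general graphs, to planar graphs, and to
graphs of treewidth at most $w$ for every $w\ge2$, among others.

One forbidden pair has such a strong effect for the following reason. Consider a
dead-end path that carries first many targets and then many sources, and forbid
the last source from using the last target. That token must then leave the path,
and when it does, the whole path is empty. Since the total number of empty
vertices never changes, very few vertices elsewhere are empty at that moment.
Deciding which ones to keep empty is hard.

Sections~\ref{sec:related} and~\ref{sec:contributions} review earlier work and
state the results, and Section~\ref{sec:prelim} fixes terminology. The lower
bounds are proved in Section~\ref{sec:hardness} and the algorithm is given in
Section~\ref{sec:positive}. Section~\ref{sec:classification} combines them, and
Section~\ref{sec:conclusion} lists open problems.

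\section{Related work}
\label{sec:related}

C\u{a}linescu, Dumitrescu, and Pach~\cite{CDP} solved the \emph{all-matching}
case, in which every pair is compatible. They also showed, by a reduction from
\textsc{Rectilinear Steiner Tree}, that minimizing the number of moves is
\NP-hard on grids. Cooper, Maaz, Mouawad, and Nishimura~\cite{CMMN} used Steiner
trees to study the parameterized complexity of that minimization problem. In two
of our reductions, Steiner trees govern feasibility itself.

In the \emph{unique-matching} case, each token has its own target. Geft,
Halperin, and Nakar~\cite{GHN} proved it \NP-complete on subgraphs of grids with
three rows; see also~\cite{HLOP}. We borrow their encoding of a truth assignment,
in which the tokens of false literals move early and those of true literals move
late. Geft~\cite{Geft} proved \NP-completeness for two colors on subdivided stars
and on trees of maximum degree three. His reduction has unboundedly many tokens
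of both colors, and uses the colors to force stacks to be cleared before they are
refilled. Our corridors achieve the same effect with one forbidden pair, and our
Theorem~\ref{thm:stars} adapts his packing construction so that one color is
rare.

The closest work is~\cite{BEMN}. It proves further hardness results for
unique-matching instances on planar graphs and grids, and for particular
relations on trees. Its algorithms handle paths, few tokens, and trees in which
each vertex lies on the paths of few compatible pairs. None of these results
settles the complexity of relations that are close to complete.

Papadimitriou, Raghavan, Sudan, and Tamaki~\cite{PRST} studied one distinguished
robot among interchangeable obstacles that may move repeatedly. In their model
feasibility is decidable in polynomial time, and only optimization is hard.

\section{Our contributions}
\label{sec:contributions}

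We write an instance as $I=(G,S,T,H)$. Here $S,T\subseteq V(G)$ are the sources
and the targets, and the \emph{compatibility graph} $H$ is the bipartite graph of
compatible pairs between disjoint copies of $S$ and $T$. The other pairs of
$S\times T$ are \emph{forbidden}. We call $H$ \emph{matchable} if it has a
perfect matching, which is necessary for a solution to exist. The \emph{defect}
of $H$ is the least number of its vertices that cover all forbidden pairs. For
example, two colors with $r$ tokens of the rarer color give defect at most $2r$.

A class $\HH$ of bipartite graphs with named sides is \emph{hereditary} if it is
closed under isomorphism and vertex deletion. Every such class has one of three
types.
\begin{description}
\item[Type I.] Only finitely many matchable members have a forbidden pair.
\item[Type II.] Infinitely many matchable members have a forbidden pair, but the
matchable members have bounded defect.
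\item[Type III.] The matchable members have unbounded defect.
\end{description}
An \emph{apex forest} is a graph that becomes a forest when at most one vertex is
deleted. Apex forests are planar and have treewidth at most two. Our main result
is the following.

\begin{restatable}{theorem}{thmMain}
\label{thm:main}
Let $\GG$ be a graph class that is closed under topological minors and contains
all apex forests, and let $\HH$ be hereditary. On instances with $G\in\GG$ and
$H\in\HH$, the complexity of \prob\ is as follows.
\begin{center}\upshape
\begin{tabular}{l|ccc}
 & Type I & Type II & Type III\\ \hline
$\GG$ has bounded treewidth & polynomial & polynomial & \NP-complete\\
$\GG$ has unbounded treewidth & polynomial & \NP-complete & \NP-complete
\end{tabular}
\end{center}
The hardness results hold even if $S\cap T=\emptyset$.
\end{restatable}

To handle all relations at once, we prove that a gap problem is hard. A
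\emph{paired instance} consists of a graph, distinct vertices
$s_1,\dots,s_N,t_1,\dots,t_N$ serving as sources and targets, and an integer $k$
with $1\le k\le N/2$. It is \emph{strongly solvable} if some solution takes $s_i$
to $t_i$ for every $i$. It is \emph{weakly solvable} if it has a solution when
only the $k$ pairs
\[
(s_1,t_2),\ (s_3,t_4),\ \dots,\ (s_{2k-1},t_{2k})
\]
are forbidden. The \emph{gap problem} is to distinguish the strongly solvable
instances from those that are not even weakly solvable.

\begin{restatable}{theorem}{thmOne}
\label{thm:one}
The gap problem is \NP-hard for $k=1$ on grid graphs of maximum degree three. In
particular, on these graphs \prob\ is \NP-complete with exactly one forbidden
pair.
\end{restatable}

\begin{restatable}{theorem}{thmApex}
\label{thm:apex}
With $k$ part of the input, the gap problem is \NP-hard on apex forests.
\end{restatable}

A grid graph is a subgraph of a grid, so Theorem~\ref{thm:one} relies on missing
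traps. On a full rectangular array, one atom of a second species is enough.

\begin{restatable}{theorem}{thmGrid}
\label{thm:grid}
\prob\ is \NP-complete on grids when one token is red, all others are blue, and
$S$ and $T$ may intersect.
\end{restatable}

The positive entry for Type II comes from an algorithm whose exponent depends on
the defect but not on the treewidth. The dependence on the defect is nearly
optimal under the Exponential Time Hypothesis (ETH).

\begin{restatable}{theorem}{thmAlgo}
\label{thm:algo}
There is a computable function $f$ such that \prob\ can be solved in time
$f(d,w)\cdot|I|^{\bigO(d+1)}$, where $d$ is the defect of $H$ and $w$ is the
treewidth of $G$.
\end{restatable}

\begin{restatable}{theorem}{thmStars}
\label{thm:stars}
On subdivided stars with two colors, \prob\ is \textsf{W}[1]-hard when
parameterized by the defect $d$. Under ETH, it cannot be solved there in time
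$f(d)\cdot|I|^{o(d/\log d)}$ for any computable $f$.
\end{restatable}

Finally, apex forests cannot be replaced by forests in the hypothesis of
Theorem~\ref{thm:main}.

\begin{restatable}{theorem}{thmForests}
\label{thm:forests}
Under ETH, there is a hereditary class $\HH$ for which \prob\ on forests is
neither solvable in polynomial time nor \NP-hard.
\end{restatable}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Instances, moves, and solutions}

We write $[i]=\{1,\dots,i\}$, and $|I|$ for the encoding length of $I$. A
\emph{grid} is the graph on the integer points of an axis-parallel rectangle in
which points at distance one are adjacent, and a \emph{grid graph} is a subgraph
of a grid. To \emph{hang} a path at a vertex $v$ is to add a new path and join
its first vertex to $v$.

In an instance, $|S|=|T|=N$ and each source initially holds one token. Vertices
outside $S\cup T$ are \emph{ordinary}. A \emph{move} takes the token that started
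at a source $s$ to a compatible target $t$ along a \emph{route}: an $s$-$t$ path
on which no vertex other than $s$ is occupied. We allow $s=t$. A \emph{solution}
is a sequence of moves that uses each source and each target exactly once.
\emph{Time} $\theta$ refers to the situation after the first $\theta$ moves. When
we speak of colors, a source and a target are compatible exactly if their colors
agree.

In~\cite{BEMN}, compatibility is given by intersecting label sets. This is
equivalent, since one may use one label for each edge of $H$. The problem is in
\NP, so we only prove hardness. Membership in $\GG$ and $\HH$ is a promise on the
input.

If $S\cap T=\emptyset$, then a source that is unoccupied at some time is
unoccupied at all later times, and a target that is unoccupied at some time is
unoccupied at all earlier times. Moreover, exactly $N$ vertices of $S\cup T$ are
unoccupied at every time. We use these properties freely.

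\subsection{Known results}

\begin{fact}[\cite{CDP}; see also {\cite[Theorem~1]{BEMN}}]
\label{fact:all}
An all-matching instance has a solution if and only if every component of $G$
contains equally many sources and targets.
\end{fact}

\begin{fact}[\cite{ALS,Bodlaender}]
\label{fact:mso}
Let $\psi$ be a monadic second-order formula with $p\ge1$ free vertex-set
variables. Given a vertex-labeled graph with $n$ vertices and treewidth $w$, the
set of vectors $(|X_1|,\dots,|X_p|)$ over all tuples satisfying $\psi$ can be
computed in time $f(\psi,w)\cdot n^{\bigO(p)}$, for a computable $f$.
\end{fact}

For the running time in Fact~\ref{fact:mso}, one runs the tree automaton for
$\psi$ on a tree decomposition and stores the at most $(n+1)^p$ attainable
vectors for each node and state.

ETH~\cite{IP} implies that \textsc{3-SAT} on $n$ variables cannot be solved in
time $2^{o(n)}$. We assume, as we may, that every clause of a \textsc{3-SAT}
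instance has exactly three distinct variables. An \emph{occurrence} is a literal
together with a clause that contains it.

\section{Hardness close to the all-matching case}
\label{sec:hardness}

We begin with a construction that is shared by Theorems~\ref{thm:one}
and~\ref{thm:apex}. It uses $k$ forbidden pairs to force $k$ moments, in a
prescribed order, at which empty vertices are scarce.

\subsection{Frames and corridors}
\label{sec:frames}

A \emph{frame} consists of the following.
\begin{itemize}
\item A graph $B$ with $u\ge1$ \emph{gates}. Each gate $e$ has a source $s_e$ and
a target $t_e$. These $2u$ \emph{gate vertices} are distinct, and all other
vertices of $B$ are ordinary.
\item Nonempty sets $Z_0,\dots,Z_{k+1}$ of ordinary vertices, not necessarily
disjoint, where $k\ge1$ and $Z_i=\{v_i\}$ is a single vertex for each $i\in[k]$.
\end{itemize}
The frame is \emph{passable} if the gate tokens can be moved in $B$, each from
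$s_e$ to $t_e$, so that there are times $\sigma_0\le\dots\le\sigma_k$ with the
following property: at time $\sigma_i$, the set $Z_i\cup Z_{i+1}$ lies in one
component of the subgraph induced by the unoccupied vertices.

\runin{Construction.}
Let $W=u+1$, and let $p_i=(|Z_0|+|Z_{k+1}|+i)W$ for $0\le i\le k$. For each such
$i$ we add a set $R_i$ of $p_i$ sources and a set $D_i$ of $p_i$ targets, placed
as follows.
\begin{description}
\item[End paths.] Split $D_0$ into $|Z_0|$ paths of at least $W$ vertices each,
and hang one at each vertex of $Z_0$. Do the same with $R_k$ and $Z_{k+1}$.
\item[Corridors.] For $i\in[k]$, hang at $v_i$ a path consisting of the vertices
of $D_i$ followed by those of $R_{i-1}$. This path is \emph{corridor} $i$.
\item[Forbidden pairs.] In each corridor, the last source and the last target,
counted from $v_i$, form a forbidden pair.
\item[Pairing.] Pair $s_e$ with $t_e$ for every gate $e$. List $R_i$ by
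increasing distance from $B$, list $D_i$ by decreasing distance from $B$, and
pair the two lists in order.
\end{description}
The source of a forbidden pair is last in its list, and the target of a forbidden
pair is first in its list. Since $p_i\ge2$, no two of these $2k$ vertices are
paired with each other. After suitable numbering we thus have a paired instance
with $N=u+\sum_{i=0}^k p_i$ tokens, which we denote by $J(B)$. Its size is
polynomial in that of the frame.

\begin{lemma}
\label{lem:complete}
If the frame is passable, then $J(B)$ is strongly solvable.
\end{lemma}

\begin{proof}
For $i=0,\dots,k$ in turn, insert at time $\sigma_i$ the moves from $R_i$ to
$D_i$, in the order of the lists. Each token can leave its path, because the
sources before it have been vacated and, if $i<k$, the set $D_{i+1}$ is still
empty. It can cross $B$ from $Z_{i+1}$ to $Z_i$ by passability. It can reach its
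target because the paths of $D_i$ are filled from the far end. The inserted moves
do not change which vertices of $B$ are occupied.
\end{proof}

The next lemma shows that a solution of the weak version must behave in a similar
way, although it is free to use almost any matching.

\begin{lemma}
\label{lem:sound}
Every solution of $J(B)$ that avoids the $k$ forbidden pairs has times
$0=\theta_0<\theta_1<\dots<\theta_k\le\theta_{k+1}=N$ with the following
properties.
\begin{enumerate}
\item[(a)] For $i\in[k]$, at most $u$ gate vertices are unoccupied at time
$\theta_i$.
\item[(b)] For $0\le i\le k$, $z\in Z_i$, and $z'\in Z_{i+1}$, some $z$-$z'$ path
of $B$ is entirely unoccupied at some time in $[\theta_i,\theta_{i+1}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_i$ be the time just after the token on the last source of corridor
$i$ has moved. Suppose that it stops inside the corridor. It may not stop on the
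last target, so it passes that target and stops closer to $v_i$. All vertices
behind it are then empty and permanently cut off, and the last target can never
be filled. Hence the token leaves the corridor, and corridor $i$ is entirely
unoccupied at time $\theta_i$. Consequently, $R_{i-1}$ is unoccupied from time
$\theta_i$ on, and $D_i$ is unoccupied up to time $\theta_i$.

\runin{The order of the times.}
Fix $i\in[k]$, and let $r_i$ be the number of indices $j\in[k]$ with
$\theta_j\le\theta_i$. At time $\theta_i$, the following sets are unoccupied:
$R_{j-1}$ for these $r_i$ indices, $D_j$ for the other indices $j\in[k]$, and
$D_i$. Their total size is
\[
\sum_{j=1}^k p_j-r_iW+p_i\;=\;N-u+(i-r_i)W .
\]
This is at most $N$, and $W>u$, so $r_i\ge i$. The times $\theta_1,\dots,\theta_k$
are distinct, so $(r_1,\dots,r_k)$ is a permutation of $[k]$. Therefore $r_i=i$
for all $i$, and the times are increasing.

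It follows that at time $\theta_i$ the set
$R_0\cup\dots\cup R_{i-1}\cup D_i\cup\dots\cup D_k$ is unoccupied, and that
exactly $u$ other sources and targets are unoccupied. Call these $u$ vertices
\emph{spare} at $\theta_i$. Every unoccupied gate vertex is spare, which
proves~(a).

\runin{The paths.}
For~(b), it suffices to find a move, made after time $\theta_i$ and by time
$\theta_{i+1}$, from the part of $R_i$ hung at $z'$ to the part of $D_i$ hung at
$z$. The route of such a move contains the required path.

Let $i<k$. There are at least $W$ targets of $D_i$ hung at $z$, and all of them
are unoccupied at $\theta_i$. Each is either spare at $\theta_{i+1}$ or has been
filled in the meantime. In the second case its token does not come from
$R_0\cup\dots\cup R_{i-1}$, which was already empty at $\theta_i$. It thus comes
from $R_i$ or from a source that is spare at $\theta_{i+1}$. Only $u<W$ vertices
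are spare, so some token comes from $R_i$, all of which is hung at $z'=v_{i+1}$.

Let $i=k$. There are at least $W$ sources of $R_k$ hung at $z'$. Each is either
spare at $\theta_k$ or sends its token, after time $\theta_k$, to a target that
lies in $D_k$ or is spare at $\theta_k$. As $u<W$, some token goes to $D_k$, all
of which is hung at $z=v_k$.
\end{proof}

\subsection{One forbidden pair on grid graphs}

As in~\cite{BEMN}, we reduce from \textsc{Planar Monotone Rectilinear 3-SAT},
which is \NP-complete~\cite{dBK}. Its input is a formula $\varphi$ with a
crossing-free drawing. The variables $x_1,\dots,x_n$ are boxes placed from left
to right on a horizontal line. Each clause is a box joined to its variables by
vertical segments, and it either lies above the line and has only positive
literals, or lies below the line and has only negative ones. By unit propagation
we may assume that each clause has two or three distinct literals.

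\runin{Construction.}
Add the clause $x_i\lor\bar x_i$ for every $i$, and let $m$ be the resulting
number of clauses. Let $A$ be the graph with a vertex for each literal, a vertex
for each clause, and further vertices $y_0,\dots,y_n$. Each clause is adjacent to
its literals, and both $x_i$ and $\bar x_i$ are adjacent to $y_{i-1}$ and $y_i$.
The graph $A$ is planar. Indeed, draw $x_i$ at the top of its box, $\bar x_i$ at
the bottom, and the added clause between them, and put $y_0,\dots,y_n$ on the
line so that they alternate with the boxes.

The clauses and the vertices $y_i$ are the $m+n+1$ \emph{terminals}. Partition
the edges of $A$ into $\gamma=m+2n$ \emph{groups}: for each clause, its incident
edges; and for each $i\in[n]$, the pair $\{y_{i-1}x_i,y_{i-1}\bar x_i\}$ and the
pair $\{y_ix_i,y_i\bar x_i\}$.

The frame has one gate for each edge of $A$. To obtain $B$, first subdivide every
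edge $e$ of $A$ by the target $t_e$. Then, for each group $\Gamma$, add a cycle of
length $2|\Gamma|$ that meets the rest of the graph only in $y_0$, and on which
ordinary vertices alternate with the sources $s_e$, $e\in\Gamma$. Set $k=1$. Let
$Z_0$ be the set of new ordinary vertices on these cycles, let $v_1=y_0$, and let
$Z_2$ be the set of terminals.

\thmOne*

\begin{proof}
We show that $J(B)$ is strongly solvable if $\varphi$ is satisfiable, and that
$\varphi$ is satisfiable if $J(B)$ is weakly solvable.

\smallskip\noindent($\Rightarrow$)
Fix a satisfying assignment. Take the path from $y_0$ to $y_n$ through all true
literals, and join every clause to one of its true literals. The result is a tree
$F\subseteq A$ that contains all terminals and exactly one edge of each group.

First move the gates $e\notin E(F)$. On each cycle exactly one source stays
occupied during this stage, so the other sources can be vacated working outward
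from $y_0$. Each token goes to $y_0$, follows $F$ to the terminal end of $e$, and
steps onto $t_e$. Afterwards, $Z_0\cup Z_1\cup Z_2$ lies in one unoccupied
component, and we let $\sigma_0=\sigma_1$ be this time. Finally, move the gates
$e\in E(F)$ by decreasing distance from $y_0$ in $F$. The frame is passable, and
Lemma~\ref{lem:complete} applies.

\smallskip\noindent($\Leftarrow$)
Apply Lemma~\ref{lem:sound} and consider time $\theta_1$. By~(b) with $i=0$, each
ordinary vertex of a cycle is joined to $y_0$ by an arc of that cycle whose
sources have been vacated. Thus at most one source on each cycle is occupied, and
at least $u-\gamma$ gate sources are unoccupied. By~(a), at most $\gamma$ gate
targets are unoccupied.

By~(b) with $i=1$, each terminal is joined to $y_0$ by a path in the subdivision
of $A$ whose targets are unoccupied at $\theta_1$. Hence some connected subgraph
of $A$ with at most $\gamma$ edges contains all terminals. It has at most
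$m+2n+1$ vertices, so it contains at most $n$ literals. It also contains a
literal of every clause, including each clause $x_i\lor\bar x_i$. Its literals
therefore form a satisfying assignment.

\runin{Passing to a grid graph.}
The graph of $J(B)$ is planar, and all its vertices of degree greater than two
are ordinary. Following~\cite[Sections~5.1 and~5.2.3]{BEMN}, replace each vertex
of degree greater than three by a tree of ordinary vertices, respecting the
cyclic order of its edges, so that the graph is planar and has maximum degree
three. Then compute an orthogonal grid drawing of polynomial
size~\cite{Tamassia}, and subdivide the edges by ordinary vertices at the grid
points they traverse. Ordinary vertices are never occupied, so neither step
changes which moves are possible in any configuration.
\end{proof}

\subsection{Disjoint forbidden pairs on apex forests}

By Theorem~\ref{thm:algo}, a bounded number of corridors cannot give hardness on
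bounded treewidth unless $\textsf{P}=\NP$. We now use many corridors, to test the
clauses of a \textsc{3-SAT} formula $\varphi$ at different times. Let $\varphi$
have $n$ variables and clauses $C_1,\dots,C_m$. We view a clause as the set of
its three occurrences, and write $\ell(o)$ for the literal of an occurrence $o$.

\runin{Construction.}
The frame has one gate for each literal and one for each occurrence, so
$u=2n+3m$. An ordinary vertex $g$ is adjacent to all gate vertices. A
\emph{probe on} a set $Q$ of gate vertices is a new ordinary vertex whose
neighborhood in $B$ is $Q$.

For each variable $x$, the set $Z_0$ contains a probe on $\{s_x,s_{\bar x}\}$,
and the set $Z_{k+1}$ contains a probe on $\{t_x,t_{\bar x}\}$. Each clause $C_j$
has ten probes, listed in four steps:
\begin{enumerate}
\item a probe on $\{t_o\}$ for each $o\in C_j$;
\item one probe on $\{s_o:o\in C_j\}$;
\item a probe on $\{t_o,t_{\ell(o)}\}$ for each $o\in C_j$;
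\item a probe on $\{s_o\}$ for each $o\in C_j$.
\end{enumerate}
Concatenate these lists for $j=1,\dots,m$ to obtain $v_2,v_4,\dots,v_{20m}$. Set
$k=20m+1$, and let $v_i=g$ for all odd $i$.

\thmApex*

\begin{proof}
The graph $B-g$ has three kinds of components. A probe in $Z_0$ forms a path with
its two neighbors. The probes of steps~2 and~4 of a clause form a subdivided star
with its three sources. For each variable $x$, there is the path from $t_x$ to
$t_{\bar x}$ through a probe in $Z_{k+1}$, with a three-vertex path hung at
$t_{\ell(o)}$ for each occurrence $o$ of $x$ or $\bar x$. All of these are trees,
so the graph of $J(B)$ is an apex forest.

\smallskip\noindent($\Rightarrow$)
Suppose that $\varphi$ is satisfiable. Each set $Z_i\cup Z_{i+1}$ consists of $g$
and probes. To prove passability, it therefore suffices to give each probe an
unoccupied neighbor when its turn comes.

Move the gates of all false literals, which serves $Z_0$. Then process the
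clauses in order. Step~1 of $C_j$ is served because no gate of $C_j$ has moved.
Move the gate of one occurrence $o\in C_j$ whose literal is true. This serves
step~2. Step~3 is served by $t_{\ell(o)}$ and by the targets of the other two
occurrences. Move those two gates, which serves step~4. After the last clause,
the targets of the true literals serve $Z_{k+1}$, and we finish by moving the
gates of these literals. Every gate $e$ uses the route $s_e,g,t_e$. By
Lemma~\ref{lem:complete}, $J(B)$ is strongly solvable.

\smallskip\noindent($\Leftarrow$)
Suppose that $J(B)$ is weakly solvable, and apply Lemma~\ref{lem:sound}. A path
from $g$ to a probe contains a neighbor of the probe. By~(b), a probe $v_i$ on
sources thus has a neighbor that is unoccupied from time $\theta_i$ on, and a
probe $v_i$ on targets has a neighbor that is unoccupied up to time $\theta_i$.
The same holds for the probes in $Z_0$ with $\theta_1$, and for those in
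$Z_{k+1}$ with $\theta_k$. For each variable, choose one literal whose target is
unoccupied at $\theta_k$ and declare it true.

Fix a clause $C_j$, and let $v_i$ be its probe of step~2. At time $\theta_i$, the
unoccupied gate vertices include
\begin{itemize}
\item $n$ sources of literals, and the $n$ targets of the true literals;
\item the $3(j-1)$ sources of occurrences in earlier clauses, by their step~4;
\item one source of an occurrence in $C_j$;
\item the $3(m-j)$ targets of occurrences in later clauses, by their step~1.
\end{itemize}
These are $2n+3m-2=u-2$ vertices. By step~3, for each $o\in C_j$, one of $t_o$ and
$t_{\ell(o)}$ is unoccupied as well. If all literals of $C_j$ were false, this
would give three further distinct vertices, contradicting~(a). Hence every clause
is satisfied.
\end{proof}

\subsection{One token of a second color on grids}

In \textsc{Rectilinear Steiner Tree}, we are given a set $Q$ of $q\ge2$ integer
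points and an integer $\ell\ge1$. The question is whether horizontal and vertical
segments of total length at most $\ell$ can connect $Q$. The problem is strongly
\NP-complete~\cite{GJ77,GJ79}. Some optimal tree consists of unit grid edges
inside the bounding box of $Q$~\cite{Hanan}; in particular, the optimum is an
integer.

\runin{Construction.}
Translate $Q$ so that $(0,0)$ is one of its rightmost points, and set
\[
\rho=8q\ell,\qquad \lambda=10q\rho,\qquad \delta=2\lambda\ell,\qquad
K=3\lambda\ell+1 .
\]
Let $A$ be the grid obtained by extending the bounding box of $\lambda Q$ by
$\delta$ to the right and by $\lambda$ in the other three directions. Each point
of $\lambda Q$ is the center of a square \emph{block} with $(2\rho+1)^2>K+1$
vertices. The $\sigma$ vertices in blocks are blue sources, and the remaining
$\tau$ vertices of $A$ are blue targets. Since $\lambda\ge20\rho$, these targets
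induce a connected graph, and $\tau\ge\sigma>K$.

Let $L=\tau-K$, and extend $A$ to the right by a \emph{strip} of $L+1$ columns to
obtain the grid $G$. Let $P$ be the path $(\delta+1,0),\dots,(\delta+L,0)$. The
red source is $(\delta+1,1)$, and the red target is $(\delta+L+1,0)$. All other
vertices of the strip are blue sources. Except for $\tau-\sigma$ vertices of $P$,
they are blue targets as well. Thus $P$ contains $\sigma-K$ targets, and
$|S|=|T|$.

\thmGrid*

\begin{proof}
($\Rightarrow$)
Scale a Steiner tree of length at most $\ell$ by $\lambda$, and add the segment
from $(0,0)$ to $(\delta,0)$. The result has at most $K$ vertices. By adding
adjacent vertices one at a time, we find a set $F$ of exactly $K$ targets of $A$
that contains $(\delta,0)$ and, together with the blocks, induces a connected
graph.

Apply Fact~\ref{fact:all} to the subgraph induced by $P$ and the targets of $A$,
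to move the $L$ tokens of $P$ to the targets of $A$ outside $F$. Move the red
token along $P$. Then apply Fact~\ref{fact:all} to the subgraph induced by $F$,
$P$, and the blocks, to move the $\sigma$ tokens of the blocks to the targets in
$F$ and $P$. All other tokens stay where they are.

\smallskip\noindent($\Leftarrow$)
Exactly $\tau+1$ vertices are unoccupied at any time. Just before the red token
moves, each of the last $L$ columns contains one of them. Hence the set $U$ of
vertices of $A$ that are unoccupied at that time has size at most $K+1$.

Each vertex of a block lies in $U$, or later sends its token into $U$, or later
sends its token into the strip. A block has more than $|U|$ vertices, so the last
case occurs in every block. All targets of $A$ on such a route belong to $U$. So,
in the subgraph induced by $U$ and the blocks, every component that contains a
block reaches column $\delta$, and thus has at least $\delta-\rho$ vertices of
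$U$. Since $2(\delta-\rho)>K+1$, there is only one such component.

In this component, keep from each block only its boundary cycle and a straight
path to its center, which together have $9\rho$ vertices. What remains is
connected and has a spanning tree with at most $K+9q\rho$ edges. The map
$(x,y)\mapsto(\min\{x,0\},y)$ fixes $\lambda Q$ and collapses at least $\delta$ of
these edges. Therefore $\lambda Q$ can be connected with length at most
$\lambda\ell+1+9q\rho<\lambda(\ell+1)$, and the optimum for $Q$ is at most $\ell$.
\end{proof}

\subsection{A rare color on subdivided stars}

In \textsc{Unary Bin Packing}, items of sizes $a_1,\dots,a_n$ are to be packed
into $h$ bins of capacity $c$, where all numbers are written in unary. This
problem is \textsf{W}[1]-hard when parameterized by $h$, and under ETH it has no
algorithm with running time $f(h)\cdot|I|^{o(h/\log h)}$~\cite{JKMS}. After adding
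items of size one, we may assume that $\sum_i a_i=hc$.

\runin{Construction.}
Hang the following paths at an ordinary center.
\begin{description}
\item[Item paths.] For each item $i$, a path with $a_i$ blue sources followed by
$a_i$ blue targets.
\item[Supply path.] A path of sources. Read from the center, it repeats $h$ times
the pattern: one red, $c$ blue, one red.
\item[Demand path.] A path of targets. Read from its far end, it repeats $h$
times the pattern: $c$ blue, two red.
\end{description}
There are $2h$ red tokens, and the defect is $4h$.

\thmStars*

\begin{proof}
It suffices to show that the items can be packed if and only if the instance has
a solution.

\smallskip\noindent($\Rightarrow$)
For each bin in turn, move the $c$ tokens of its item paths to the demand path,
move a red token, fill these item paths from the supply path, and move another
red token.

\smallskip\noindent($\Leftarrow$)
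The supply path is necessarily vacated from the center outward, and the demand
path is necessarily filled from its far end. Define the \emph{deficit} of item
$i$ as $a_i$ minus the number of tokens on its path. The deficits sum to the
number of filled blue targets on the demand path minus the number of vacated blue
sources on the supply path. For each $j\in[h]$, this sum is $jc-(j-1)c=c$ at the
$(2j-1)$th red move, and it is $0$ at the $2j$th red move.

A token can enter an item path only when all its sources have been vacated, and
from then on no token leaves it. So each deficit starts at $0$, rises to at most
$a_i$, and then falls back to $0$. In particular, deficits are nonnegative, they
all vanish at every even-numbered red move, and each is positive at no more than
one odd-numbered red move. The items with positive deficit at the $h$
odd-numbered red moves thus form $h$ disjoint sets, each of total size at least
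$c$. As $\sum_i a_i=hc$, these sets form a packing.
\end{proof}

\section{Bounded defect on graphs of bounded treewidth}
\label{sec:positive}

When the defect is small, a solution consists of a few special moves, separated
by long stretches in which the tokens are interchangeable. By
Fact~\ref{fact:all}, such a stretch is governed by one counting condition for
each component of the available part of the graph. The main step is to show that
two components per stretch suffice. This is what keeps the treewidth out of the
exponent.

\subsection{Schedules}

In this subsection and the next, $G$ is connected, and we are given a sequence of
\emph{special} pairs $(s_1,t_1),\dots,(s_r,t_r)$. They form a matching in $H$,
they satisfy $s_j\ne t_j$, and every nonspecial source is compatible with every
nonspecial target. The sets $S$ and $T$ may intersect.

There is a \emph{departure} at every source and an \emph{arrival} at every
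target, and we call both of them \emph{events}. A \emph{schedule} assigns a
\emph{round} to every event, by maps $\dep\colon S\to[2r+1]$ and
$\arr\colon T\to[2r+1]$ such that
\begin{itemize}
\item $\dep(s_j)=\arr(t_j)=2j$ for $j\in[r]$, and all other events have odd
rounds;
\item $\dep(v)\le\arr(v)$ for every $v\in S\cap T$.
\end{itemize}
Let $S_i=\dep^{-1}(i)$ and $T_i=\arr^{-1}(i)$. The vertices available in round $i$
form the set
\[
V_i=V(G)\setminus\bigl(\{s\in S:\dep(s)>i\}\cup\{t\in T:\arr(t)<i\}\bigr),
\]
which contains $S_i\cup T_i$. A \emph{component of round $i$} is a component of
$G[V_i]$, and its events are the events of round $i$ at its vertices. The
schedule is \emph{valid} if every component of every round has equally many
departures and arrivals. For round $2j$, this means that $G[V_{2j}]$ contains an
$s_j$-$t_j$ path.

\begin{lemma}
\label{lem:schedule}
A solution that contains the special pairs in the given order exists if and only
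if a valid schedule exists.
\end{lemma}

\begin{proof}
Given a solution, let the $j$th special move be round $2j$, and let the stretches
before, between, and after the special moves be the odd rounds. This defines a
schedule. Each route used in round $i$ lies in $G[V_i]$, so its departure and its
arrival belong to the same component. Hence the schedule is valid.

Conversely, we execute a valid schedule round by round. We maintain that, before
round $i$, the occupied vertices are the sources with $\dep\ge i$ and the targets
with $\arr<i$. The occupied vertices in $V_i$ are then exactly those of $S_i$.
Every vertex of $S_i$ is compatible with every vertex of $T_i$, so
Fact~\ref{fact:all} moves these tokens to $T_i$ inside $G[V_i]$.
\end{proof}

\subsection{Two components per round}

\begin{lemma}
\label{lem:normal}
If a valid schedule exists, then there is one in which every round has at most
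two components with events.
\end{lemma}

\begin{proof}
If $r=0$, the only round has the single component $G$, so let $r\ge1$. An even
round has exactly one component with events. The only events of round $2j$ are
the departure at $s_j$ and the arrival at $t_j$, so every schedule satisfies
\begin{equation}
\label{eq:neighbors}
V_{2j}\setminus\{s_j\}\subseteq V_{2j-1}
\qquad\text{and}\qquad
V_{2j}\setminus\{t_j\}\subseteq V_{2j+1}.
\end{equation}
Call $t_j$ an \emph{anchor} of round $2j-1$, and $s_j$ an anchor of round $2j+1$.
An odd round has at most two anchors, and by~\eqref{eq:neighbors} they are
available in that round. Call a component of an odd round \emph{loose} if it has
an event but contains no anchor of that round.

Choose a valid schedule with as few loose components as possible. It suffices to
show that it has none. Suppose that $K$ is a loose component of round $i$, and
let $E$ be its set of events.

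\runin{Shifting the events of $E$.}
Suppose that $i=2j-1$ with $j\le r$, and reassign all events of $E$ to round
$i+2$. Since $t_j\notin K$, no target in $K$ has its arrival in round $i+1$. Thus
every target in $K$ now has its arrival in round $i+2$ or later, and every source
in $K$ has its departure in round $i+2$ or earlier. So we again have a schedule.
Only the availability of vertices of $K$ changes, and only in the following three
rounds.
\begin{itemize}
\item In round $i$, some vertices of $K$ disappear, and the rest of $K$ has no
events. The other components are unchanged.
\item In round $i+1$, there was an $s_j$-$t_j$ path $P$.
By~\eqref{eq:neighbors}, $P-s_j$ lay in the component of round $i$ containing
$t_j$, and $s_j$ was not in $V_i$. Hence $P$ avoids $K$ and is still available.
\item In round $i+2$, the available set becomes $V_{i+2}\cup V(K)$. The
components that meet $K$ or are adjacent to it merge with $K$ into one component
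$K'$, and the others are unchanged. The events of $K'$ are $E$ and those of the
merged components, so departures and arrivals remain balanced.
\end{itemize}
The new schedule is therefore valid. It has fewer loose components, unless $K'$
is loose and has no events besides $E$. By minimality the latter holds, and the
new schedule is minimal as well.

Exchanging sources with targets and reversing the rounds shows that $E$ can be
shifted to round $i-2$ in the same way when $i\ge3$. By repeating the shift, we
can move $E$ to any odd round, without changing the round of any other event, and
$E$ is then exactly the set of events of a loose component.

\runin{The contradiction.}
The departure at $s_1$ is not in $E$. As $G$ is connected, we can take a shortest
path $Q$, possibly a single vertex, from a vertex with an event in $E$ to a vertex
$v$ with an event $e\notin E$. Its internal vertices are ordinary. If $e$ has an
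odd round, let $i^*$ be that round. Otherwise, let $i^*=2j-1$ if $e$ is the
arrival at $t_j$, and let $i^*=2j+1$ if $e$ is the departure at $s_j$.

Shift $E$ to round $i^*$. Both ends of $Q$ are then available in that round, and
hence so is all of $Q$. The component whose events are $E$ therefore contains
$v$. So it either has the additional event $e$ or contains an anchor, a
contradiction.
\end{proof}

\subsection{The algorithm}

\thmAlgo*

\begin{proof}
Compute $d$ vertices of $H$ that cover the forbidden pairs; this is a minimum
vertex cover in a bipartite graph. Enumerate the $|I|^{\bigO(d)}$ sequences of at
most $d$ disjoint edges of $H$ that cover these vertices. Every solution contains
such a sequence, and the sources and targets outside the sequence are mutually
compatible. It remains to test whether a given sequence extends to a solution.

A pair $(v,v)$ in the sequence keeps $v$ occupied at all times, so we remove the
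pair and delete $v$. We discard the sequence if a remaining pair has its ends in
different components, or if some component has unequal numbers of sources and
targets. Otherwise the components are independent of one another, and each is in
the setting above with $r\le d$.

Consider one component. We use the set variables $S_i^c$ and $T_i^c$, for
$i\in[2r+1]$ and $c\in\{1,2\}$, and a formula $\psi$ that states the following:
\begin{enumerate}
\item the sets $S_i^c$ partition $S$ and the sets $T_i^c$ partition $T$, with
empty parts allowed;
\item the sets $S_i=S_i^1\cup S_i^2$ and $T_i=T_i^1\cup T_i^2$ define a schedule;
\item any two vertices of $S_i^c\cup T_i^c$ are connected in $G[V_i]$.
\end{enumerate}
Each $V_i$ is a Boolean combination of the variables. Thus, with labels for $S$,
$T$, and the ends of the special pairs, $\psi$ is a monadic second-order formula
that depends only on $r$.

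A satisfying assignment with $|S_i^c|=|T_i^c|$ for all $i$ and $c$ defines a valid
schedule. Conversely, if a valid schedule exists, then Lemma~\ref{lem:normal}
provides such an assignment. By Fact~\ref{fact:mso} with $p=4(2r+1)$, we can test
for one in time $f(d,w)\cdot|I|^{\bigO(d+1)}$. By Lemma~\ref{lem:schedule}, this
decides whether the sequence extends to a solution.
\end{proof}

\section{The classification}
\label{sec:classification}

\subsection{Hereditary classes}

Call a bipartite graph on $s_1,\dots,s_N,t_1,\dots,t_N$ \emph{$k$-marked} if it
contains every edge $s_it_i$ and none of the edges $s_{2i-1}t_{2i}$ with
$i\in[k]$. Equip a paired instance with any $k$-marked compatibility graph. The
result is a yes-instance if the paired instance is strongly solvable, and a
no-instance if it is not weakly solvable. So we only need to find marked graphs
in $\HH$ efficiently.

\begin{lemma}
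\label{lem:ramsey}
Let $\HH$ be hereditary. If $\HH$ has Type II, then for every $N\ge2$ a $1$-marked
member with $N$ sources can be computed in time polynomial in $N$. If $\HH$ has
Type III, then the same holds for $k$-marked members, for all $k\le N/2$.
\end{lemma}

\begin{proof}
A matchable graph with a forbidden pair can be numbered so that it is $1$-marked.
Hence a class of Type II has arbitrarily large $1$-marked members. In such a
member, color each pair of indices $3\le i<j$ by the $4\times4$ compatibility
matrix on the indices $1,2,i,j$. There are finitely many colors. By Ramsey's
theorem, one fixed color therefore occurs on arbitrarily large monochromatic sets
of indices. This color determines the subgraph induced by such a set together
with the indices $1$ and $2$. By heredity, its restriction to the first $N$
indices belongs to $\HH$. The algorithm has the color built in and outputs this
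graph.

Now let $\HH$ have Type III, and fix a perfect matching in a member of defect
$d$. A \emph{conflict} is a set of two matching edges such that the source of one
is incompatible with the target of the other. The vertices of a maximal family of
disjoint conflicts cover all forbidden pairs, so the family has at least $d/4$
conflicts. By heredity, $\HH$ thus has a $k$-marked member with exactly $2k$
sources for every $k$. Color each pair $i<j$ in $[k]$ by the compatibility matrix
on the indices $2i-1,2i,2j-1,2j$, and conclude as before.
\end{proof}

\thmMain*

\begin{proof}
For the algorithms, we first reject if $H$ is not matchable. If $\HH$ has Type I,
then either the instance is all-matching and Fact~\ref{fact:all} applies, or the
number of tokens is bounded by a constant. In the second case we try all
matchings and all orders, and find the routes by graph
search~\cite[Theorem~7]{BEMN}. If $\HH$ has Type II and $\GG$ has bounded
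treewidth, we apply Theorem~\ref{thm:algo}.

If $\HH$ has Type III, then hardness follows from Theorem~\ref{thm:apex} and
Lemma~\ref{lem:ramsey}, because $\GG$ contains all apex forests.

Finally, let $\HH$ have Type II and let $\GG$ have unbounded treewidth. Every
planar graph is then a minor of a member of $\GG$~\cite{RS}, and a minor of
maximum degree three is also a topological minor~\cite{Diestel}. So $\GG$ contains
all planar graphs of maximum degree three, and hardness follows from
Theorem~\ref{thm:one} and Lemma~\ref{lem:ramsey}. In both reductions the sources
and the targets are distinct vertices.
\end{proof}

\subsection{Forests}

On a forest, a matching determines all routes, and one can test in polynomial
time whether they can be ordered~\cite{Buckley,BEMN}. Relations with few perfect
matchings are therefore easy on forests, whatever their defect. A padding
argument turns this into an intermediate case.

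\thmForests*

\begin{proof}
Let $H_n$ be the disjoint union of $n$ cycles of length
$2^{\lceil\sqrt n\rceil+1}$, and let $\HH$ consist of all induced subgraphs of the
graphs $H_n$. A member with $\nu$ vertices is a disjoint union of paths and at
most $(\log_2\nu)^2$ cycles, so it has at most $2^{(\log_2\nu)^2}$ perfect
matchings. Testing all of them takes quasi-polynomial time. Under ETH, the problem
is therefore not \NP-hard.

Now take a \textsc{3-SAT} formula with $n$ variables and no repeated clause.
Assign a cycle of $H_n$ to each variable, and identify the two perfect matchings
of that cycle with the two truth values. For each occurrence $o$, choose an edge
$s_ot_o$ in the matching that makes its literal false. There are $\bigO(n^3)$
occurrences, so for large $n$ we can choose these edges to form an induced
matching.

Order each clause cyclically, and let $o^+$ be the successor of $o$. Build a tree
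in which each $t_o$ is a leaf adjacent to $s_{o^+}$, and all other sources and
targets are adjacent to an ordinary center. For a given perfect matching, the
only constraints on the order are that the token on $s_{o^+}$ moves before the
token sent to $t_o$. A token on a cycle of such constraints starts at some $s_o$
and is sent to some $t_{o'}$, and $o=o'$ because the chosen edges form an induced
matching. Hence there is a cycle exactly when all three literals of some clause
are false.

The instance is thus solvable if and only if the formula is satisfiable. It is
constructed in time $2^{\bigO(\sqrt n)}$, so a polynomial-time algorithm would
contradict ETH.
\end{proof}

\section{Conclusion and open problems}
\label{sec:conclusion}

On general graphs and on planar graphs, two cases of \prob\ were known to be easy
regardless of the graph: all pairs are compatible, or there are boundedly many
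tokens. Theorem~\ref{thm:main} shows that, unless $\textsf{P}=\NP$, a hereditary
restriction on matchable relations yields nothing beyond these two. On graphs of
treewidth at most $w$, for any fixed $w\ge2$, the tractable hereditary classes are
exactly those whose matchable members have bounded defect, under the same
assumption.

Full grids are not covered by the classification, since they are not closed under
taking subgraphs. One token of a second color is hard there, but our corridors
need dead ends. Is the problem solvable in polynomial time on grids, or on graphs
of sufficiently high connectivity, when the number of forbidden pairs is bounded?
On forests, Theorem~\ref{thm:forests} excludes a dichotomy with \NP-hardness under
ETH, but it may still be possible to characterize the polynomial cases. Finally,
our counting arguments depend on a vacated source staying empty. We do not know
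how many forbidden pairs are needed for hardness if each token may move twice.

\end{document}
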